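# Tight Error Bounds for Every Concept Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case error rate of sample-consistent learning rules, up to numerical constants, for every concept class. The rate is governed by a local form of the VC dimension: the largest $k$ for which, on some $m$ points, the class realizes $2^k$ labelings within Hamming distance $k$ of one of its members. This closes the gap between the general upper and lower bounds of Hanneke (2016a), and characterizes the classes for which all consistent rules are optimal. The main tool is a reweighting argument that turns any large family of small sets into a well-separated one. The same quantity gives the minimax excess error under the Bernstein class condition, and under bounded noise at every noise level. In the latter case the logarithmic overhead fades like $1/\log(1/\beta)$ as the noise bound $\beta$ tends to zero, and a majority vote of three empirical risk minimizers is optimal throughout.

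## 1. Introduction

The simplest way to learn from labeled examples is to return any classifier in a given class that agrees with them. For some classes, every such rule is as good as the best possible learner. For others, a poor choice among the consistent classifiers costs a logarithmic factor. The VC dimension does not distinguish these cases, and a similar uncertainty affects the best achievable guarantees when the labels are noisy.

Hanneke (2016a) showed that the *star number* decides whether this factor grows with the sample size. His bounds do not determine how large the factor is, and he left open which classes make all consistent rules optimal. This article answers both questions with one combinatorial quantity, and then uses that quantity to obtain matching bounds for learning with noise.

### 1.1 Basic Notation

Let $\mathbb C$ be a set of classifiers $\mathcal X\to\{-1,+1\}$ with $|\mathbb C|\ge3$ and VC dimension $d<\infty$. Its star number $\mathfrak s$ (Hanneke and Yang, 2015) is the supremum of those $s$ for which there are points $x_1,\dots,x_s$ and $h_0,\dots,h_s\in\mathbb C$ such that, among these points, each $h_i$ with $i\geq1$ differs from $h_0$ exactly at $x_i$.

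In the *realizable case*, we observe $m$ independent points from a distribution $\mathcal P$, labeled by some $f^\star\in\mathbb C$. We write $\mathrm{er}(h)=\mathcal P(h\ne f^\star)$, and $V_m$ for the set of $h\in\mathbb C$ that agree with the data. A rule is *consistent* if its output lies in $V_m$. Let $R_m(\delta)$ be the least number that bounds $\sup_{h\in V_m}\mathrm{er}(h)$ with probability at least $1-\delta$, for all $\mathcal P$ and $f^\star$. Let $\bar R_m$ be the supremum of $\mathbb E\sup_{h\in V_m}\mathrm{er}(h)$ over $\mathcal P$ and $f^\star$.

Put $[n]=\{1,\dots,n\}$, $\mathrm{Log}(x)=\ln\max\{x,e\}$, and
$$\ell=\mathrm{Log}(1/\delta).$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide numerical constants only, which in particular do not depend on $\mathbb C$. We have not optimized these constants. We make the customary measurability assumptions.

### 1.2 Background and Summary of the Main Results

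For $\delta<1/100$ and any learning rule, some realizable problem forces
$$\mathrm{er}(\hat h)\gtrsim\frac{d+\ell}{m}\wedge1 \tag{1}$$
with probability greater than $\delta$ (Blumer et al., 1989; Ehrenfeucht et al., 1989). Suitable voting rules attain this rate (Hanneke, 2016b; Rawal and Zhivotovskiy, 2026). For arbitrary consistent rules, Hanneke (2016a, Corollary 12 and Theorem 13) proved
$$\frac{d+\mathrm{Log}(\mathfrak s\wedge m)+\ell}{m}\wedge1\ \lesssim\ R_m(\delta)\ \lesssim\ \frac{d\,\mathrm{Log}\big(\frac{\mathfrak s\wedge m}{d}\big)+\ell}{m}. \tag{2}$$
The two sides can differ by a factor of order $d$.

The closest later work is that of Zhivotovskiy and Hanneke (2016). They bound the error of empirical risk minimization by a fixed point of the worst-case local empirical entropy. They also prove a minimax lower bound under bounded noise. That lower bound requires a regularity condition on the class, and it matches their upper bound when the noise level is bounded away from $0$ and $1/2$. It therefore does not settle the realizable case.

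Let $\kappa(m)$ be the quantity described in the abstract (Definition 1 below). We prove three results, each for every class $\mathbb C$.

**Consistent learners (Theorem 6).** For all $m$ and all $\delta<1/100$,
$$R_m(\delta)\asymp\frac{\kappa(m)+\ell}{m}\wedge1 .$$
Thus all consistent rules attain the optimal rate (1) if and only if $\sup_m\kappa(m)\lesssim d$. This solves the problem posed in Section 1.2 of Hanneke (2016a). The new part is the lower bound. The upper bound can also be deduced from the theorem of Zhivotovskiy and Hanneke, using Lemma 11 below.

**The Bernstein class condition (Theorem 8).** We find the minimax excess error for all $a\ge2$ and $\alpha\in(0,1]$, and for $1<a<2$ up to a factor of order $a-1$. Empirical risk minimization attains it. This proves the conjecture in Section 6 of Hanneke (2016a), and answers for all $a>1$ the question that ends his Section 6.1. In particular, a logarithmic factor is necessary whenever $\mathfrak s=\infty$. By contrast, Hanneke, Wang and Xu (2026) recently removed that factor under the stronger Tsybakov condition with $\alpha<1$.

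**Bounded noise (Theorem 10).** For every noise bound $\beta\in[0,1/2)$, the minimax excess error is of order
$$\min\left\{\frac{K_\beta}{(1-2\beta)m},\ \sqrt{\frac{K_\beta}{m}},\ 1\right\},\qquad K_\beta=d+\ell+\frac{\kappa\big((1-2\beta)^2m\big)}{\mathrm{Log}(1/\beta)} .$$
This sharpens Theorem 17 of Hanneke (2016a), and removes both restrictions in the result of Zhivotovskiy and Hanneke. It does not follow from the optimal agnostic bound of Mathiasen, Qian and Zhivotovskiy (2026), which decays like $m^{-1/2}$ when the best error rate is a fixed positive number.

All of these results are distribution-free. For a particular $\mathcal P$, distribution-dependent bounds such as those of Giné and Koltchinskii (2006) and Hanneke (2016a) can be smaller.

## 2. Counting and Packing in Hamming Balls

For a sequence $x_1,\dots,x_n$, with repetitions allowed, and a center $f\in\mathbb C$, call
$$\mathcal F=\big\{\{i\in[n]:h(x_i)\ne f(x_i)\}:h\in\mathbb C\big\}$$
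a *pattern family* on $n$ points. We may discard points and change the center. That is, if $A\in\mathcal F$ and $S\subseteq[n]$, then $\{(B\triangle A)\cap S:B\in\mathcal F\}$ is a pattern family on $|S|$ points.

**Definition 1.** Let $N_k(n)$ be the largest number of sets of size at most $k$ in a pattern family on at most $n$ points. The *local VC dimension* is
$$\kappa(n)=\max\{k\in\mathbb Z_{\ge0}:N_k(n)\ge2^k\}.$$
For $b>0$, define $\kappa_b(n)$ in the same way with $e^{bk}$ in place of $2^k$. Non-integer arguments are rounded up, and $\kappa(\infty)=\sup_n\kappa(n)$.

The count $N_k(n)$ is a version, maximized over centers, of the shallow-cell complexity used in computational geometry (Chan et al., 2012). By considering shattered sets and stars, and applying Sauer's lemma, we get for $n\in\mathbb N$
$$d\wedge n\le\kappa(n)\le n,\qquad \mathrm{Log}(\mathfrak s\wedge n)\lesssim\kappa(n)\lesssim d\,\mathrm{Log}(n/d). \tag{3}$$

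By definition, $N_j(n)<e^{bj}$ for every $j>\kappa_b(n)$. Treating the sets of size at most $\kappa_b(n)+1$ separately, we see that every pattern family on at most $n$ points satisfies
$$\sum_{A\in\mathcal F}\lambda^{|A|}\le e^{b(\kappa_b(n)+1)}+1\le e^\Lambda,\qquad\text{where }\lambda=\tfrac12e^{-b},\quad\Lambda=b(\kappa_b(n)+1)+1. \tag{4}$$

We first show that the base in Definition 1 affects only constants.

**Lemma 2.** *For $b,b'>0$ there is a constant $C$, depending only on $b$ and $b'$, such that $\kappa_{b'}(n)\le C(\kappa_b(n)+1)$ for all $n$.*

**Proof.** Take $\lambda$ and $\Lambda$ from (4). Let $j=\kappa_{b'}(n)$ be witnessed by a pattern family $\mathcal F$ with ground set $S_0$. Let $\mathbf A$ be uniform on the members of $\mathcal F$ of size at most $j$, so its entropy satisfies $\mathrm H(\mathbf A)\ge b'j$. Independently of $\mathbf A$, obtain $S_i$ from $S_{i-1}$ by deleting each element independently with probability $\lambda$. For each realization of $S_1,\dots,S_t$,
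$$\mathrm H(\mathbf A)=\mathrm H(\mathbf A\cap S_t)+\sum_{i=1}^t\mathrm H(\mathbf A\cap S_{i-1}\mid\mathbf A\cap S_i).$$

Let $Z_i$ be the number of traces $B$ of $\mathcal F$ on $S_{i-1}$ with $B\cap S_i=\mathbf A\cap S_i$. The $i$th summand is at most $\mathbb E_{\mathbf A}\ln Z_i$. Given $\mathbf A$ and $S_{i-1}$, the mean of $Z_i$ is $\sum_B\lambda^{|B\triangle(\mathbf A\cap S_{i-1})|}$, summed over all traces on $S_{i-1}$. This is at most $e^\Lambda$ by (4). By Jensen's inequality, each summand therefore has mean at most $\Lambda$.

Gibbs' inequality and (4) also give $\mathrm H(\mathbf A\cap S_t)\le\Lambda+\ln(1/\lambda)\,\mathbb E_{\mathbf A}|\mathbf A\cap S_t|$. Averaging over the sets $S_i$,
$$b'j\le(t+1)\Lambda+(1-\lambda)^t\,j\ln(1/\lambda).$$
Choose $t$ so that $(1-\lambda)^t\ln(1/\lambda)\le b'/2$. ∎

We also need to know that $\kappa$ grows slowly. The proof is in Appendix A.

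**Lemma 3.** *For all $t\ge1$:*

1. $\kappa(dt^2)\lesssim\kappa(dt)$;
2. $\kappa(tn)\lesssim t^{1/4}\kappa(n)$ *for $n\ge d$;*
3. $\kappa(tn)\lesssim t\,\kappa(n)$ *for $n\ge1$.*

Lower bounds require many classifiers that are far apart, whereas Definition 1 only supplies many that are distinct. Shallow packing lemmas bound packings from above by counts (Mustafa, 2016; Kupavskii and Zhivotovskiy, 2017). The next theorem, the core of this article, gives a converse once the points may be reweighted. Write $w(A)=\sum_{i\in A}w_i$.

**Theorem 4.** *Let $k\in\mathbb N$, and let $\mathcal G$ be a family of at least $e^{40k}$ subsets of $[n]$, each of size at most $k$. There are nonnegative integers $w_1,\dots,w_n$ with sum at most $9n$, and a subfamily of at least $e^{5k}$ sets, such that any two distinct members $A,B$ of the subfamily satisfy*
$$w(A)\le41k,\qquad w(A\setminus B)\ge17k.$$

Each set will propose its own weights, equal to the information that its elements carry about it. A single random weight vector will then agree with many of these proposals at once.

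**Proof.** Discard sets until $|\mathcal G|=\lceil e^{40k}\rceil$, and put $L=\ln|\mathcal G|$. Then $40k\le L\le41k$ and $L\le n$. Let $\mu$ be uniform on $\mathcal G$, let $\mathbf A\sim\mu$, and define
$$p_i(A)=\mathbb P\big(i\in\mathbf A\ \big|\ \mathbf A\cap[i-1]=A\cap[i-1]\big).$$
By the chain rule, every $A\in\mathcal G$ satisfies
$$L=\sum_{i\in A}\ln\frac1{p_i(A)}+\sum_{i\notin A}\ln\frac1{1-p_i(A)}.$$
Since $(1-p)\ln\frac1{1-p}\le p$, the second sum has $\mu$-mean at most $\sum_i\mathbb E\,p_i(\mathbf A)=\mathbb E|\mathbf A|\le k$. Call $A$ *good* if this sum is at most $2k$. At least half of the sets are good. For good $A$ and $i\in A$, put $w_i^A=\lfloor\ln(1/p_i(A))\rfloor$. Then
$$L-3k\le\sum_{i\in A}w_i^A\le L. \tag{5}$$

Draw $w_1,\dots,w_n$ independently, with $\mathbb P(w_i=j)=(1-e^{-1/4})e^{-j/4}$ for $j\ge0$. Note that $1-e^{-1/4}>e^{-2}$ and $\mathbb Ew_i\le4$. Say that a good $A$ is *matched* if $w_i=w_i^A$ for all $i\in A$. By (5), this has probability at least $e^{-2k-L/4}$.

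Given that $A$ is matched, we have $w(A)\le n$, and $w([n]\setminus A)\le8n$ with probability at least $1/2$. Averaging over $A$, we can therefore fix $w$ with $w([n])\le9n$ whose family $\mathcal M$ of matched sets has
$$\mu(\mathcal M)\ge\tfrac14e^{-2k-L/4}.$$

We claim that, for every $T\subseteq[n]$,
$$\mu\{B\in\mathcal M:T\subseteq B\}\le e^{-w(T)}. \tag{6}$$
Let $E_i$ be the event that $i\in\mathbf A$ and $p_i(\mathbf A)\le e^{-w_i}$. It is determined by $\mathbf A\cap[i]$, and its conditional probability given $\mathbf A\cap[i-1]$ is at most $e^{-w_i}$. If $\mathbf A$ is matched and contains $T$, then $E_i$ occurs for every $i\in T$. This proves (6).

Fix $A\in\mathcal M$. Applying (6) to the at most $2^k$ subsets of $A$ gives
$$\mu\{B\in\mathcal M:w(A\cap B)\ge L/2\}\le2^ke^{-L/2}.$$
Now repeatedly select a remaining $A\in\mathcal M$ and delete all such $B$, which include $A$ itself by (5). The number of selected sets is at least $\frac14e^{L/4-2k}2^{-k}\ge e^{5k}$. By (5), distinct selected sets satisfy $w(A)\le41k$ and $w(A\setminus B)\ge L/2-3k\ge17k$. ∎

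We use Theorem 4 through the following configuration. Its third property is needed only for the Bernstein class condition.

**Lemma 5.** *There is a numerical constant $C_1$ for which the following holds. Let $n\in\mathbb N$ and suppose $k=\kappa_{40}(n)\ge1$. Then $k\le\kappa(n)\lesssim k$. Moreover, there are points $x_0,x_1,\dots,x_\nu$ with $\nu\le9n$, classifiers $f,h_1,\dots,h_M\in\mathbb C$ with $M\ge e^{2k}$, and a set $G\subseteq[\nu]$ such that, writing $A_h=\{i\in[\nu]:h(x_i)\ne f(x_i)\}$ and $A_j=A_{h_j}$:*

1. *$|A_j|\le41k$ and $|A_j\setminus A_{j'}|\ge17k$ whenever $j\ne j'$;*
2. *all the $h_j$ agree at $x_0$;*
3. *every $A_j$ is disjoint from $G$, and every $h\in\mathbb C$ has $|A_h|\le100|A_h\cap G|+C_1k$.*

**Proof.** The first claim follows from Lemma 2. Apply Theorem 4 to a family witnessing $k$, and repeat its $i$th point $w_i$ times. This gives $x_1,\dots,x_\nu$, the center $f$, and at least $e^{5k}$ classifiers with property 1.

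Put each index in $G$ independently with probability $1/50$. Each $A_j$ avoids $G$ with probability at least $(49/50)^{41k}\ge e^{-k}$. By a Chernoff bound, a fixed set $A$ has $|A\cap G|<|A|/100$ with probability at most $e^{-|A|/400}$.

Lemmas 2 and 3 give $\kappa_{1/800}(9n)\lesssim k$. Hence, for $C_1$ large enough, the inequality in property 3 fails for some $h$ with probability at most
$$\sum_{i>C_1k}N_i(9n)e^{-i/400}\le\sum_{i>C_1k}e^{-i/800}\le\tfrac12e^{-k}.$$
So some $G$ satisfies that inequality for all $h$, and is avoided by at least a fraction $e^{-k}/2$ of the $A_j$. Keep only these classifiers. Finally, choose any $x_0$, and keep those that give it the more common label. At least $e^{4k}/4\ge e^{2k}$ remain. ∎

## 3. Application to General Consistent PAC Learners

We can now replace both sides of (2) by the same expression.

**Theorem 6.** *For every $m\in\mathbb N$ and $\delta\in(0,1/100)$,*
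$$R_m(\delta)\asymp\frac{\kappa(m)+\ell}{m}\wedge1,\qquad\qquad\bar R_m\asymp\frac{\kappa(m)}m .$$
*The upper bound holds for all $\delta\in(0,1)$. The lower bounds are attained by one deterministic consistent rule, which depends only on $\mathbb C$ and $m$.*

The upper bound is the classical double-sample argument of Vapnik and Chervonenkis (1974). For the lower bound, we remove from the support of $\mathcal P$ the points at which the target differs from the center. Daniely and Shalev-Shwartz (2014) and Bousquet et al. (2020) use a similar device in lower bounds for proper learning.

**Proof.** *Upper bound.* Let $\varepsilon\ge8/m$, and draw a second sample of $m$ points. If some $h\in V_m$ has $\mathrm{er}(h)>\varepsilon$, then with conditional probability at least $1/2$ it errs on at least $\varepsilon m/2$ of the new points.

Condition on all $2m$ points, and swap corresponding points of the two samples at random. A given set of $j$ indices lands entirely in the second sample with probability at most $2^{-j}$. Hence, if also $\varepsilon m/2>\kappa_{1/3}(2m)$,
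$$\mathbb P\Big(\sup_{h\in V_m}\mathrm{er}(h)>\varepsilon\Big)\le2\sum_{j\ge\varepsilon m/2}N_j(2m)2^{-j}\le2\sum_{j\ge\varepsilon m/2}e^{-j/3}\le8e^{-\varepsilon m/6}.$$
Lemmas 2 and 3 give $\kappa_{1/3}(2m)\lesssim\kappa(m)$. This proves the bound on $R_m(\delta)$, and integrating over $\varepsilon$ proves the bound on $\bar R_m$.

*Lower bound.* Let $k=\kappa_{40}(m)$. If $k=0$, then $\kappa(m)\lesssim1$ by Lemma 2, and (1) suffices. Otherwise take the configuration of Lemma 5 with $n=m$. Consider the rule that returns the first of $h_1,\dots,h_M$ consistent with the data. If there is none, it makes any fixed choice from $V_m$.

Put $u=1/(100m)$. Let $Q$ give mass $u$ to each index in $[\nu]$, and the remaining mass to the index $0$. Let $Q_j$ be $Q$ conditioned on the complement of $A_j$. In the $j$th learning problem, the target is $h_j$ and the examples are $x_I$ with $I\sim Q_j$.

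In all of these problems, a sampled index $i\ge1$ has label $f(x_i)$, and the index $0$ has the common label of $x_0$. The output of the rule is thus a function of the sampled indices that does not depend on $j$. Let $\Sigma_j$ be the set of index sequences on which this function equals $h_j$. These sets are disjoint, and $Q(A_j)\le41ku\le0.41$. Therefore
$$\sum_{j=1}^MQ_j^m(\Sigma_j)\le(1-41ku)^{-m}\sum_{j=1}^MQ^m(\Sigma_j)\le e^{82kum}\le e^k .$$

Since $M\ge e^{2k}$, some $j$ has $Q_j^m(\Sigma_j)<1/2$. In that problem, with probability greater than $1/2$ the rule returns $h_{j'}$ for some $j'\ne j$. Its error rate is then at least
$$Q_j(A_{j'}\setminus A_j)\ge17ku\gtrsim\kappa(m)/m .$$
This gives the lower bound on $\bar R_m$. Together with (1), applied to the same rule, it gives the lower bound on $R_m(\delta)$. ∎

Comparing Theorem 6 with the right side of (2), at a fixed $\delta$, improves (3) to
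$$\kappa(n)\lesssim d\,\mathrm{Log}\Big(\frac{\mathfrak s\wedge n}{d}\Big). \tag{7}$$

### 3.1 Necessary and Sufficient Conditions for Optimality of All Consistent Learners

Theorem 6 measures the largest loss that an arbitrary consistent rule can suffer relative to the optimal rate (1).

**Corollary 7.** *For every $\mathbb C$,*
$$\sup_{m\in\mathbb N,\ \delta<1/100}\ \frac{R_m(\delta)}{\frac{d+\ell}m\wedge1}\ \asymp\ \frac{\kappa(\infty)}d .$$
*Thus, over any collection of classes, all consistent rules are optimal up to a common constant if and only if $\kappa(\infty)/d$ is bounded over the collection.*

**Proof.** For the upper bound, use $\kappa(m)\le\kappa(\infty)$ and $d\le\kappa(\infty)$. For the lower bound, fix $\delta=1/200$ and let $m\to\infty$. ∎

The whole range left open by (2) occurs. Take $1\le j\le d\le s/2$ and $\mathcal X=[s]$. Allow arbitrary labels on $d-j$ of the points, and at most $j$ positive labels on the others. This class has VC dimension $d$ and star number $s$. All its members lie within distance $d$ of the all-negative classifier, so
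$$\kappa(\infty)=\lfloor\log_2|\mathbb C|\rfloor\asymp d+j\,\mathrm{Log}(s/j).$$
The cases $j=1$ and $j=d$ are the extremes discussed by Zhivotovskiy and Hanneke (2016). For $s=2^d$, $j=\lceil\sqrt d\rceil$, fixed $\delta$ and large $m$, both sides of (2) are off by a factor of order $\sqrt d$.

## 4. Learning with Noise

Now the data are $m$ independent copies of a pair $(X,Y)$ with marginal $\mathcal P$ on $\mathcal X$, and $\mathrm{er}(h)=\mathbb P(h(X)\ne Y)$. As in Hanneke (2016a), we assume that some $h^\star\in\mathbb C$ minimizes $\mathrm{er}$ over $\mathbb C$. Write $\mathcal E(h)=\mathrm{er}(h)-\mathrm{er}(h^\star)$ for the excess error. An *empirical risk minimizer* (ERM) is a member of $\mathbb C$ with the fewest mistakes on the data. We consider two conditions.

- For $a\ge1$ and $\alpha\in(0,1]$, the *$(a,\alpha)$-Bernstein class condition* requires $\mathcal P(h\ne h^\star)\le a\,\mathcal E(h)^\alpha$ for all $h\in\mathbb C$.
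- For $\beta\in[0,1/2)$, *$\beta$-bounded noise* means that $\mathbb P(Y\ne h^\star(X)\mid X)\le\beta$ almost surely. It implies the first condition with $a=1/(1-2\beta)$ and $\alpha=1$.

The theorems of this section are proved in Appendix B.

### 4.1 Minimax Rates under the Bernstein Class Condition

For $y>0$, define
$$\rho(y)=\min\Big\{1,\ a\Big(\frac{ay}m\Big)^{\frac\alpha{2-\alpha}}\Big\},\qquad\psi(y)=\sqrt{\frac{y\rho(y)}m}=\min\Big\{\Big(\frac{ay}m\Big)^{\frac1{2-\alpha}},\ \sqrt{\frac ym}\Big\}.$$

**Theorem 8.** *Let $K=\kappa(d/\rho(d))+\ell$. Under the $(a,\alpha)$-Bernstein class condition, with probability at least $1-\delta$, every ERM $\hat h$ satisfies*
$$\mathcal E(\hat h)\lesssim\psi(K)\wedge1 .$$
*Conversely, let $\delta<1/100$. For every learning rule there is a distribution satisfying the condition, with a Bayes classifier in $\mathbb C$, under which, with probability greater than $\delta$,*
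$$\mathcal E(\hat h)\gtrsim\min\{a-1,1\}\cdot(\psi(K)\wedge1).$$

By (7),
$$K\lesssim d\,\mathrm{Log}\big(\min\{\mathfrak s/d,\ 1/\rho(d)\}\big)+\ell.$$
The corresponding bound of Hanneke (2016a) has $\mathfrak s$ in place of $\mathfrak s/d$. He conjectured that its logarithmic factor could be made constant whenever $\mathfrak s\lesssim d$, and this now follows.

We do not determine the sharp dependence on $a$ as $a\downarrow1$. Some degeneration is unavoidable: if $a=1$ and $\mathbb C$ is closed under negation, the condition applied to $-h^\star$ forces $\mathrm{er}(h^\star)=0$.

Since $d/\rho(d)$ grows polynomially in $m$, Theorem 8 combined with (3) and (7) gives the following dichotomy.

**Corollary 9.** *Fix $\mathbb C$, $a>1$, $\alpha\in(0,1]$ and $\delta<1/100$. The minimax excess error at confidence $1-\delta$ under the $(a,\alpha)$-Bernstein class condition is $\Theta\big(m^{-1/(2-\alpha)}\big)$ if $\mathfrak s<\infty$, and $\Theta\big((\mathrm{Log}(m)/m)^{1/(2-\alpha)}\big)$ if $\mathfrak s=\infty$.*

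### 4.2 Minimax Rates under Bounded Noise

By Theorem 6, an arbitrary ERM can be suboptimal at $\beta=0$, so we use a different rule. Fix any deterministic way of choosing an ERM. The *majority-of-three* rule applies it to three disjoint blocks of $\lfloor m/3\rfloor$ examples, and returns the majority vote. In the realizable case, this rule was shown to be optimal in expectation by Aden-Ali et al. (2024), and with high probability by Rawal and Zhivotovskiy (2026). It remains optimal at every noise level, without knowing $\beta$ or $\delta$.

**Theorem 10.** *Let $\beta\in[0,1/2)$ and $\gamma=1-2\beta$, and put*
$$K_\beta=d+\ell+\frac{\kappa(\gamma^2m)}{\mathrm{Log}(1/\beta)},\qquad\Psi_\beta=\min\Big\{\frac{K_\beta}{\gamma m},\ \sqrt{\frac{K_\beta}m},\ 1\Big\},$$
*with $K_0=d+\ell$. Under $\beta$-bounded noise, the majority-of-three rule has $\mathcal E(\hat h)\lesssim\Psi_\beta$ with probability at least $1-\delta$. Conversely, for $\delta<1/100$ and every learning rule, some distribution with $\beta$-bounded noise forces $\mathcal E(\hat h)\gtrsim\Psi_\beta$ with probability greater than $\delta$.*

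For $\beta\le1/4$, fixed $\delta$ and $m\geq d$, noise therefore costs only a constant factor over the realizable case precisely when $\mathrm{Log}(1/\beta)\gtrsim\kappa(m)/d$.

## Appendix A. Proof of Lemma 3

The proof uses fingerprints and containers in the style of Kleitman and Winston (1982).

**Proof.** For part 1, it suffices to show that $\kappa(dt)\lesssim\kappa(dt^{0.9})$ for all $t\ge1$, and to apply this seven times.

Let $n=\lceil dt\rceil$ and $k=\kappa_8(n)$. By Lemma 2, it is enough to show $k\lesssim\kappa(dt^{0.9})$. We may assume $k\ge1$. By (3), we may also assume that $t$ exceeds any given numerical constant. Since $k\lesssim d\,\mathrm{Log}(t)$, we then have
$$k\sqrt t\le dt^{0.9}\qquad\text{and}\qquad k+2nt^{-1/8}\le dt^{0.9}.$$

Take a family $\mathcal G$ of $\lceil e^{8k}\rceil\le e^{9k}$ sets of size at most $k$, from a pattern family on at most $n$ points. Put $\theta=t^{-1/2}$. For a set $T$ contained in some member of $\mathcal G$, define
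$$\mathcal G_T=\{B\in\mathcal G:T\subseteq B\},\qquad W_T=\{i:|\mathcal G_{T\cup\{i\}}|\ge\theta|\mathcal G_T|\}.$$
Then $T\subseteq W_T$, and double counting gives $|W_T|\le k/\theta\le dt^{0.9}$.

For $A\in\mathcal G$, start from $T=\emptyset$, and add an element of $A\setminus W_T$ to $T$ for as long as one exists. The final set $T(A)$ satisfies $T(A)\subseteq A\subseteq W_{T(A)}$. Each step multiplies $|\mathcal G_T|$ by less than $\theta$, so $\theta^{|T(A)|}\ge e^{-9k}$.

Suppose first that there are at most $e^{5k}$ distinct sets $T(A)$. Then some $W_T$ contains at least $e^{3k}$ members of $\mathcal G$, so $\kappa(dt^{0.9})\ge k$.

Otherwise, form $W$ by keeping each index independently with probability $\theta^{1/4}=t^{-1/8}$. Each $T(A)$ lies in $W$ with probability at least $e^{-9k/4}$. Given this, $|W|\le k+2nt^{-1/8}$ with probability at least $1/2$. Hence some $W$ of size at most $dt^{0.9}$ contains at least $\frac12e^{11k/4}\ge4^k$ distinct sets $T(A)$. Each of them is a subset of a trace $A\cap W$, and each trace has at most $2^k$ subsets. So there are at least $2^k$ distinct traces, and again $\kappa(dt^{0.9})\ge k$. This proves part 1.

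For part 2, let $v=\max\{n/d,2\}$. Then $\kappa(dv)\le2\kappa(n)$ by (3), and $tn\le dv^{1+\log_2t}$. Applying part 1 a total of $\lceil\log_2(1+\log_2t)\rceil$ times gives, for a numerical constant $C$,
$$\kappa(tn)\lesssim(1+\log_2t)^C\kappa(n)\lesssim t^{1/4}\kappa(n).$$

Part 3 follows from part 2 when $n\ge d$, and from (3) when $n<d$. ∎

## Appendix B. Proofs of Results on Learning with Noise

### B.1 Proof of the Upper Bound in Theorem 8

For a distribution $Q$ on $\mathcal X$, let $\mathrm B_Q(f,r)=\{h\in\mathbb C:Q(h\ne f)\le r\}$. We first bound local packings, using the sampling argument of Dudley (1978).

**Lemma 11.** *Let $f\in\mathbb C$ and $r\in(0,1]$. If $M$ members of $\mathrm B_Q(f,r)$ have pairwise $Q$-distances greater than $r/2$, then $\ln M\lesssim\kappa(d/r)$.*

**Proof.** We may assume $j=\lfloor\ln M\rfloor\ge1$. Keep $\lceil e^j\rceil\le e^{2j}$ of the classifiers, and draw $n=\lceil9j/r\rceil$ points from $Q$.

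The probability that two of the classifiers agree on all these points is at most $\frac12e^{4j}e^{-nr/2}<\frac12$. By a Chernoff bound, the probability that one of them differs from $f$ on more than $2nr\le20j$ points is at most $e^{2j}e^{-nr/3}<\frac12$. Hence $N_{20j}(n)\ge e^j$, and Lemma 2 gives $20j\le\kappa_{1/20}(n)\lesssim\kappa(n)$.

The packing bound $M\le e(d+1)(4e/r)^d$ of Haussler (1995) implies $j\lesssim d/r$, so $n\lesssim d/r^2$. Lemma 3 now gives $\kappa(n)\lesssim\kappa(d/r)$. ∎

**Proof of the upper bound in Theorem 8.** Fix $r\in(0,1]$. Put $D=\kappa(d/r)$ and $\mathcal H=\mathrm B_{\mathcal P}(h^\star,r)$. With independent random signs $\sigma_i$, let
$$\mathcal R=\mathbb E\sup_{h\in\mathcal H}\Big|\frac1m\sum_{i=1}^m\sigma_i\mathbf 1[h(X_i)\ne h^\star(X_i)]\Big|.$$
Let $\mathcal P_m$ be the empirical marginal, and let $\hat r=r\vee\sup_{h\in\mathcal H}\mathcal P_m(h\ne h^\star)$. Symmetrization gives $\mathbb E\hat r\le r+2\mathcal R$.

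Apply Lemma 11 with $Q=\mathcal P_m$ at the radii $\hat r,\hat r/2,\dots$, each time covering a ball by a maximal packing. This covers $\mathcal H$ at radius $2^{-i}\hat r$ by a set whose log-cardinality is at most a constant times
$$\sum_{j<i}\kappa(2^jd/r)\lesssim2^{i/4}D,$$
by Lemma 3. The $L_2(\mathcal P_m)$ distance between the indicators is the square root of the $\mathcal P_m$-distance between the classifiers. Dudley's chaining bound therefore gives
$$\mathcal R\lesssim\mathbb E\sum_{i\ge1}\sqrt{\frac{2^{-i}\hat r\,2^{i/4}D}m}\lesssim\sqrt{\frac{(r+2\mathcal R)D}m}.$$
Solving this inequality, $\mathcal R\lesssim\sqrt{rD/m}+D/m$.

The excess loss of $h$ is $Yh^\star(X)\mathbf 1[h(X)\ne h^\star(X)]$. Let $\mathcal E_m(h)$ be its empirical mean, and let $Z_r=\sup_{h\in\mathcal H}|\mathcal E_m(h)-\mathcal E(h)|$. The factor $Yh^\star(X)$ is absorbed by the random signs, so $\mathbb EZ_r\le2\mathcal R$.

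These losses are bounded by $1$ in absolute value and have second moments at most $r$. For such a class, Talagrand's inequality (see Bousquet, 2002) gives $Z_r\lesssim\mathbb EZ_r+\sqrt{rz/m}+z/m$ with probability at least $1-e^{-z}$. So, with that probability,
$$Z_r\lesssim\sqrt{\frac{r(\kappa(d/r)+z)}m}+\frac{\kappa(d/r)+z}m. \tag{8}$$

Every ERM has $\mathcal E_m(\hat h)\le0$. Taking $r=1$ and $z=\ell$ in (8) gives $\mathcal E(\hat h)\lesssim\sqrt{K/m}\wedge1$.

For the other term in $\psi(K)$, let $\varepsilon=C(aK/m)^{1/(2-\alpha)}$ with $C\ge1$. We may assume $\varepsilon\le1$. For each $i\ge1$, apply (8) with $r_i=\min\{1,a(2^i\varepsilon)^\alpha\}$ and $z_i=\ell+i$. All these bounds hold together with probability at least $1-\delta$.

Since $r_i\ge\rho(d)$, we have $\kappa(d/r_i)+z_i\le2iK$. Also $aK/m\le\varepsilon^{2-\alpha}/C$. An ERM with $2^{i-1}\varepsilon<\mathcal E(\hat h)\le2^i\varepsilon$ lies in $\mathrm B_{\mathcal P}(h^\star,r_i)$, and would satisfy
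$$2^{i-1}\varepsilon<Z_{r_i}\lesssim\varepsilon\Big(\sqrt{i2^i/C}+i/C\Big).$$
For a large enough numerical constant $C$, this is false for every $i$. Hence $\mathcal E(\hat h)\le\varepsilon$. Using whichever of the two bounds is smaller completes the proof. ∎

### B.2 Proof of the Lower Bound in Theorem 8

Information-theoretic lower bounds from local packings are standard here (Massart and Nédélec, 2006; Raginsky and Rakhlin, 2011; Zhivotovskiy and Hanneke, 2016). The additional difficulty is that the Bernstein class condition must hold for *every* member of $\mathbb C$. We arrange this by placing noise-free labels on the set $G$ of Lemma 5.

Let $\mathrm{kl}(\eta)=\eta\ln\frac{1+\eta}{1-\eta}$. This is the Kullback–Leibler divergence between the Bernoulli distributions with means $(1+\eta)/2$ and $(1-\eta)/2$.

**Lemma 12.** *Let $\tau,r\in(0,1]$, $\eta\in(0,1)$ and $\delta<1/100$. Let either $y=\ell$, or $y=\kappa(n)$ for some $n\in\mathbb N$ with $r\le2y/n$. Suppose that*
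$$\tau\,m\,r\,\mathrm{kl}(\eta)\le4y .$$
*Then for every learning rule there is a distribution under which $\mathcal E(\hat h)\gtrsim\tau r\eta$ with probability greater than $\delta$. This distribution has $\frac{1-\eta}2$-bounded noise. It satisfies the $(a,\alpha)$-Bernstein class condition whenever $a\ge1+\tau$ and $r^{1-\alpha}\le a\eta^\alpha$.*

**Proof.** All our distributions have the following form. Each index is declared *noisy* or *clean*. We draw an index $I$, set $X=x_I$, and label it by some $h^\star\in\mathbb C$. If $I$ is noisy, the label is flipped with probability $(1-\eta)/2$. The claim about bounded noise is then immediate.

For a classifier $h$, let $p$ and $q$ be the masses of the noisy and the clean indices at which it differs from $h^\star$. Then $\mathcal P(h\ne h^\star)=p+q$ and $\mathcal E(h)=\eta p+q$. The claim about the Bernstein class condition follows once every $h\in\mathbb C$ satisfies
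$$p\le\tau q\qquad\text{or}\qquad p+q\le r. \tag{9}$$
Indeed, in the first case $p+q\le aq\le a\mathcal E(h)^\alpha$. In the second, $p+q\le r^{1-\alpha}(\mathcal E(h)/\eta)^\alpha\le a\mathcal E(h)^\alpha$.

*Case 1: $y=\ell$, or $\kappa_{40}(n)=0$.* By Lemma 2, $y\le C_2\ell$ for a numerical constant $C_2\ge1$. Since $|\mathbb C|\ge3$, there are two classifiers in $\mathbb C$ that agree at some $x_0$ and disagree at some $x_1$. Make index $1$ noisy, with mass $\tau r/(8C_2)$. Make index $0$ clean, with the remaining mass. Then (9) holds with either classifier as $h^\star$.

The divergence between the two laws of the sample is at most $\ell/2$. Any test between two laws with divergence $\Delta$ errs with probability at least $e^{-\Delta}/4$ under one of them (Tsybakov, 2009, Theorem 2.2). So, under one of the two distributions, $\hat h(x_1)$ is wrong with probability at least $\sqrt\delta/4>\delta$. On that event, $\mathcal E(\hat h)\ge\tau r\eta/(8C_2)$.

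*Case 2: $y=\kappa(n)$ and $k=\kappa_{40}(n)\ge1$.* Take the configuration of Lemma 5, and put $u=c\tau r/y$ for a small numerical constant $c$. Assign masses as follows:

- each index in $[\nu]\setminus G$ is noisy and has mass $u$;
- each index in $G$ is clean and has mass $200u/\tau$;
- the index $0$ is clean and has the remaining mass.

This is possible because the first two groups have total mass at most $1800nu/\tau\le3600c\le1$. Let $P_j$ be the resulting distribution with $h^\star=h_j$.

We check (9). Since $h_j$ agrees with $f$ on $G$, every $h\in\mathbb C$ has $q\ge200u|A_h\cap G|/\tau$. By Lemma 5 and $k\le y$,
$$p\le u(|A_h|+41k)\le\tfrac12\tau q+(C_1+41)c\tau r .$$
If $p>\tau q$, this gives $p\le2(C_1+41)c\tau r$. Then $p+q\le2p/\tau\le r$, provided $c$ is small enough.

The distributions $P_j$ and $P_{j'}$ differ only in the labels of at most $82k$ noisy indices. So, for small $c$, the divergence between their $m$-fold products is at most
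$$82\,k\,u\,m\,\mathrm{kl}(\eta)\le328ck\le k/2.$$
By Fano's inequality, any estimator of $j$ errs, for some $j$, with probability at least $1-(k/2+\ln2)/\ln M>1/3$.

Apply this to the estimator that selects the $h_j$ nearest to $\hat h$ under the common marginal. The $h_j$ are at distance at least $34ku$ from each other. So whenever the estimator errs, $\mathcal P(\hat h\ne h^\star)\ge17ku$. Then $\mathcal E(\hat h)\ge17\eta ku\gtrsim\tau r\eta$, since $k\gtrsim y$. ∎

**Proof of the lower bound in Theorem 8.** Realizable distributions satisfy every Bernstein class condition. This settles the case $a=1$, and by (1) also the case $d+\ell>m$. So assume $\tau=\min\{a-1,1\}>0$ and $d+\ell\le m$.

Note that $\rho(y)\ge y/m$ for $y\le m$. Hence $n=\lceil d/\rho(d)\rceil$ satisfies $d\le n\le m$, and so $d\le\kappa(n)\le m$. Let $y$ be the larger of $\ell$ and $\kappa(n)$, and put
$$r=\rho(y),\qquad\eta_0=\sqrt{\frac y{mr}}\le1,\qquad\eta=\min\Big\{\eta_0,\frac1{1+\tau}\Big\}\ge\frac{\eta_0}2. \tag{10}$$
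We verify the hypotheses of Lemma 12.

- If $y=\kappa(n)$, then $r\le\rho(d)\,y/d\le2y/n$.
- We have $\mathrm{kl}(\eta)\le2\eta^2/(1-\eta)\le4\eta_0^2/\tau$, so $\tau mr\,\mathrm{kl}(\eta)\le4y$.
- The definition of $\rho$ gives $r^{2-\alpha}\le a^2(y/m)^\alpha$, which is equivalent to $r^{1-\alpha}\le a\eta_0^\alpha$. Also $r^{1-\alpha}\le1\le a(1+\tau)^{-\alpha}$. Hence $r^{1-\alpha}\le a\eta^\alpha$.

The lemma gives, with probability greater than $\delta$,
$$\mathcal E(\hat h)\gtrsim\tau r\eta_0=\tau\psi(y)\ge\tau\psi(K)/2.\qquad∎$$

### B.3 Proof of Theorem 10

For small $\beta$ we use the following result.

**Lemma 13** (Rawal and Zhivotovskiy, 2026, Proposition 2.2). *Let $Q$ be a distribution on a space $\mathcal Z$, and let $\mathcal A$ be a family of subsets of $\mathcal Z$ with VC dimension $v\ge1$. Let $A:\mathcal Z^n\to\mathcal A$ be a deterministic map with $A(S)\cap S=\emptyset$ for every $S$. If $S,T\sim Q^n$ are independent, then for every integer $q\ge1$,*
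$$\big\|Q(A(S)\cap A(T))\big\|_{L_q}\le62400\,\frac{v+q}n .$$

With noise, the region where an ERM differs from $h^\star$ need not avoid the sample. We show that it contains few sample points. Deleting them makes Lemma 13 applicable, at a small cost in VC dimension.

**Proof of Theorem 10.** Take $a=1/\gamma$ and $\alpha=1$. Then $\rho(y)=\min\{1,y/(\gamma^2m)\}$ and $d/\rho(d)=\max\{d,\gamma^2m\}$. Using Lemma 3 for the second line, we get
$$\Psi_\beta\asymp\begin{cases}\psi(K)\wedge1&\text{if }\beta\ge2^{-16},\\[4pt]\dfrac{d+\ell+\kappa(m)/\mathrm{Log}(1/\beta)}m\wedge1&\text{if }\beta<1/4.\end{cases} \tag{11}$$

*Lower bound.* If $\beta\ge1/4$, then $a\ge2$, and the choice (10) has $\eta\ge\gamma$. So the distributions used for Theorem 8 have $\beta$-bounded noise, and they give the claim.

If $0<\beta<1/4$, apply Lemma 12 with
$$\tau=1,\qquad\eta=\gamma,\qquad n=m,\qquad y=\kappa(m),\qquad r=\frac{y}{m\,\mathrm{Log}(1/\beta)}.$$
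Its hypothesis holds because $\mathrm{kl}(\gamma)\le\ln(1/\beta)$. This supplies the term involving $\kappa$ in (11), and (1) supplies the others. For $\beta=0$, use (1) alone.

*Upper bound.* We may assume $m\ge3$. Let $n=\lfloor m/3\rfloor\ge m/5$.

Suppose first that $\beta\ge2^{-16}$. The majority vote differs from the Bayes classifier $h^\star$ only where one of the three ERMs does. Its excess error is therefore at most the sum of theirs. Apply Theorem 8 to each block with $\delta/3$, and use (11).

Now suppose $\beta<2^{-16}$. Put
$$J=\Big\lceil\frac{8\,(3\kappa(m)+\ln(6/\delta))}{\ln(1/\beta)}\Big\rceil,$$
with $J=0$ if $\beta=0$. We claim that, with probability at least $1-\delta/6$, the ERM of a block differs from $h^\star$ on at most $J$ points of that block. This is clear if $\beta=0$.

For $\beta>0$, condition on the unlabeled points of the block, and let $\mathcal F$ be their pattern family with center $h^\star$. If the ERM has pattern $A$, then at least half of the labels in $A$ were flipped, since otherwise $h^\star$ would make fewer mistakes. For a fixed $A$, this has probability at most $2^{|A|}\beta^{|A|/2}\le\beta^{|A|/4}$. Since $\beta^{1/8}\le1/4$, inequality (4) with $b=\ln2$ gives
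$$\sum_{A\in\mathcal F:\,|A|>J}\beta^{|A|/4}\le\beta^{J/8}\sum_{A\in\mathcal F}4^{-|A|}\le\beta^{J/8}e^{3\kappa(m)}\le\frac\delta6 .$$
This proves the claim.

For the analysis, attach an independent uniform variable $U\in[0,1]$ to each example. The law $Q$ of $(X,Y,U)$ then gives measure zero to finite sets. Define
$$E_h=\{(x,y,u):h(x)\ne h^\star(x)\},\qquad\mathcal A=\{E_h\setminus T:h\in\mathbb C,\ |T|\le J\}.$$
Put $D=d+J$. If $\mathcal A$ shatters $v\ge D$ points, Sauer's lemma gives $2^v\le(ev/D)^{2D}$. So $\mathcal A$ has VC dimension at most $10D$.

For a block $S$ with ERM $\hat h_S$, let $A(S)=E_{\hat h_S}\setminus S$ if $|E_{\hat h_S}\cap S|\le J$, and let $A(S)=\emptyset=E_{h^\star}$ otherwise. This map satisfies the hypotheses of Lemma 13. Take $q=\lceil\ln(6/\delta)\rceil$ and apply Markov's inequality. For each of the three pairs of blocks $S,T$, with probability at least $1-\delta/6$,
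$$Q(A(S)\cap A(T))\lesssim\frac{d+J+\ell}m .$$

With probability at least $1-\delta$, these three bounds hold, and so does the claim for all three blocks. On that event, each $A(S)$ equals $E_{\hat h_S}$ up to a null set. The majority vote $\hat h$ differs from $h^\star$ only where two of the ERMs do. Hence
$$\mathcal E(\hat h)\le\mathcal P(\hat h\ne h^\star)\lesssim\frac{d+J+\ell}m\lesssim\frac{d+\ell+\kappa(m)/\mathrm{Log}(1/\beta)}m .$$
Since also $\mathcal E(\hat h)\le1$, the result follows from (11). ∎
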